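# Hypermodels Need Half the Noise Variance: Sharp Regret Exponents in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypermodel draws its randomness from a prior model and from noise added to its training data. Experiments suggest that the added noise can be weakened or dropped. We determine how far this can go for Thompson sampling in linear bandits with Gaussian noise. We assume a linear base model, exact minimization of the training loss, and independent Gaussian perturbations.

Let $\rho$ be the ratio of perturbation variance to observation noise variance. If $\rho<1/2$, every hypermodel has worst-case regret at least $T^{4(1-\rho)/(7-6\rho)-o(1)}$ on a set of four actions in the plane. This holds even if its prior and regularizer are designed for that set and for the horizon $T$. When the number of actions is bounded, a small hypernetwork with a warm start attains this exponent. Hence $\rho=1/2$ is the threshold for regret $T^{1/2+o(1)}$. For boundedly many actions, we also find the exact exponents of linear hypermodels and of hypermodels not tuned to the horizon. Without perturbation, the four exponents are $4/7$, $3/5$, $(\sqrt5-1)/2$ and $1$.

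## 1 Introduction

An agent that learns from its own actions can be misled by a run of poor rewards. Unless something keeps it in doubt, it may abandon the best action and never see the data that would correct the mistake. Thompson sampling (TS) sustains doubt by acting on a randomly drawn model of the environment.

Dwaracherla et al. (2020) generate such models with a *hypermodel*, a trained map from a random index to the parameters of a base model. The index enters training through a prior model and through perturbations of the observed rewards. In their neural network bandit, regret was lower with the perturbations turned off, and their sensitivity study found performance fairly robust to the perturbation scale. They also left open whether hypernetworks have a statistical advantage over linear hypermodels.

This suggests a route to improvement: perturb the data less, and let a more expressive prior do the exploring. We find the limit of that route for linear base models trained to optimality with independent perturbations. The perturbation variance is $\rho$ times the noise variance, and regret is worst-case over the unknown parameter. Upper bounds are for a bounded number of actions, and agents may begin with a prescribed sequence of actions.

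**Q: Can a better hypermodel replace data perturbation?**
**A: No.** For $\rho<1/2$, no prior distribution and no quadratic regularizer achieves regret $T^{1/2+o(1)}$ on all four-action bandits. At $\rho=1/2$, an isotropic Gaussian prior does.

**Q: How much of the loss can a hypermodel recover?**
**A: Much of it.** A fixed Gaussian prior gives exponent $1-\rho$ at best. Priors that make rare, large bets on a single action give the smaller exponents in the first row below, and these are optimal.

**Q: Do nonlinear hypermodels help?**
**A: Yes.** For every $\rho<1/2$, they beat the best linear hypermodel by a power of $T$.

The table gives the optimal exponent of $T$ for $0\le\rho\le1/2$. All four entries equal $1/2$ at $\rho=1/2$.

| | tuned to the horizon | one agent for all horizons |
|---|---|---|
| any hypermodel | $\alpha_1=\dfrac{4(1-\rho)}{7-6\rho}$ | $\alpha_2>0$ with $\alpha_2^2=(1-\rho)(1-\alpha_2)$ |
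| linear hypermodel | $\alpha_3=\dfrac{3-4\rho}{5-6\rho}$ | $\alpha_4=1-\rho$ |

Training on perturbed data with randomized priors was developed for ensembles by Lu and Van Roy (2017) and Osband et al. (2018). The closest work to ours is Dwaracherla et al. (2022). For regression with i.i.d. inputs, they bound from below the KL divergence between the posterior and an unbiased ensemble with an isotropic Gaussian prior and no perturbation. That bound does not concern regret, and it vanishes for whitened inputs. Recent $\tilde O(\sqrt T)$ guarantees for linear hypermodels and ensembles use inflated perturbations (Li et al., 2025; Janz et al., 2026; Hwang and Oh, 2026).

Honda and Takemura (2014), Phan et al. (2019) and Hamidi and Bayati (2020) exhibit particular priors, approximations and misspecifications under which TS fails. Our main lower bounds hold for every prior. Fan and Glynn (2021) show that underestimating the noise variance gives UCB algorithms a regret tail whose exponent is the variance ratio. The entry $\alpha_4$ reflects the same mechanism, for which we claim no novelty. To our knowledge, the other three exponents are new. Our upper bounds use convexity and optimism arguments in the style of Abeille and Lazaric (2017). Our nonlinear priors resemble a randomized, linearized form of reward biasing (Hung et al., 2021).

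## 2 Hypermodels and Training

The action set $\mathcal X$ is a finite subset of the unit ball of $\mathbb R^d$. In period $t$, the agent selects $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta+w_t$, where $|\theta|\le1$ and the $w_t$ are i.i.d. $N(0,1)$. The base model is linear in the action. Write
$$H_t=\sum_{r<t}X_rX_r^\top,\qquad S_t=\sum_{r<t}X_rY_r .$$

Let $z$ be a standard Gaussian index, $g_0$ the initial hypermodel, and $\Lambda$ a positive definite matrix. The hypermodel $g$ is trained on
$$\mathbb E_z\Big[\sum_{r<t}\big(Y_r+\sqrt\rho\,a_r^\top z-X_r^\top g(z)\big)^2+(g(z)-g_0(z))^\top\Lambda\,(g(z)-g_0(z))\Big].$$
When $\Lambda$ is a multiple of the identity, this is the loss of Dwaracherla et al. (2020), with the adjustable perturbation scale of their sensitivity study.

They draw the unit vectors $a_r$ at random. We take them to be orthonormal, and orthogonal to the coordinates of $z$ that $g_0$ uses. This idealizes a large index dimension and makes no difference when $\rho=0$.

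The integrand can be minimized separately for each $z$. At a freshly drawn index, the minimizer is
$$\tilde\theta_t=(H_t+\Lambda)^{-1}(S_t+\xi_t+\zeta_t).\tag{1}$$
Here the $\xi_t$ are i.i.d. copies of $\xi=\Lambda g_0(z)$. Given the past and $\xi_t$, the perturbation term $\zeta_t$ is $N(0,\rho H_t)$.

The minimizer is affine in $(g_0(z),z)$. Any architecture with a trainable affine output layer and a linear skip connection from the index attains it. The architecture therefore matters only through the law of $\xi$, which we call the *prior*. A linear hypermodel has a Gaussian prior, with any mean and covariance. A general hypermodel can have any prior.

## 3 Exploration Scheme and Regret

An *agent* consists of a prior, a matrix $\Lambda$, and a *warm start*, which is a prescribed list of $\tau\ge0$ initial actions. For $t>\tau$, it selects $X_t\in\arg\max_{x\in\mathcal X}x^\top\tilde\theta_t$, breaking ties by a fixed rule. The agent is *linear* if its prior is Gaussian. Taking $\rho=1$, $\tau=0$ and $\xi\sim N(0,\Lambda)$ gives exact TS.

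An agent may always depend on $\mathcal X$ and $\rho$. It is *tuned* if it may also depend on $T$, and *untuned* otherwise. We measure performance by
$$\mathrm{Regret}(T)=\sup_{|\theta|\le1}\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta-X_t^\top\theta\Big).$$

One identity underlies all four exponents. Put
$$h_1=T^{3\alpha_1/4},\qquad h_2=T^{\alpha_2/(1+\alpha_2)},\qquad h_3=T^{(3\alpha_3-1)/2},\qquad h_4=1 .$$
Substitution gives
$$\frac T{h_i}\Big(\frac{h_i^2}{T}\Big)^{\rho}=T^{\alpha_i},\qquad i=1,\dots,4.\tag{2}$$
Informally, $1/h_i$ is the smallest reward gap that the prior can afford to resolve. Smaller gaps are left to the perturbations. At gap $1/h_i$, these fail to revive an unlucky action with probability about $(h_i^2/T)^\rho$.

## 4 Can a Better Hypermodel Replace Data Perturbation?

**Theorem 1.** *Fix $0\le\rho<1/2$.*

*(a) For each $T$, there is a set of four actions in $\mathbb R^2$ on which every tuned agent has $\mathrm{Regret}(T)\ge T^{\alpha_1-o(1)}$. The $o(1)$ term depends only on $\rho$.*

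*(b) On $\mathcal X=\{0,1\}\subset\mathbb R$, every untuned agent has $\limsup_{T\to\infty}\log\mathrm{Regret}(T)/\log T\ge\alpha_2$.*

The proof is in Appendix A. The proof of (a) allows the pair $(\xi_t,\Lambda)$ in (1) to be replaced by any random sequence $(\xi_t,\Lambda_t)$ drawn before the interaction, with each $\Lambda_t$ positive definite. Annealing the prior, randomizing the weight decay and whitening the features therefore cannot evade it.

The four actions form two close pairs, each of diameter about $\varepsilon$. An agent with regret $R$ must usually pick the better member of the better pair. We show that this forces $|\xi_t|+\|\Lambda\|=O(\varepsilon R)$ in all but $R/\varepsilon^2$ periods. On the other hand, resolving a gap of $1/h$ between the pairs takes about $h^2$ periods in which the prior pushes with strength $h$. The two requirements meet at $h=\varepsilon R$ and $h^2=R/\varepsilon^2$, which gives $h=R^{3/4}$.

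## 5 How Much of the Loss Can a Hypermodel Recover?

**Theorem 2.** *Fix $0\le\rho\le1/2$ and $K$. On every set of at most $K$ actions:*

*(a) some tuned agent has $\mathrm{Regret}(T)\le T^{\alpha_1+o(1)}$;*

*(b) some untuned agent with no warm start has $\mathrm{Regret}(T)\le T^{\alpha_2+o(1)}$.*

*Both agents use $\Lambda=I$. The $o(1)$ terms depend only on $\rho$ and $K$.*

The proof is in Appendix B. Apart from an $N(0,\rho I)$ component, both priors have the form $\pm su$, where $u$ is a uniformly chosen action. In (1), this credits or debits $u$ with a total reward of $s$. In (a), $s$ is usually zero and occasionally of order $h_1$, up to a logarithmic factor. In (b), $s$ has a Pareto distribution.

The prior in (a) needs only a small network. Its non-Gaussian part has at most $2K+1$ atoms, so it is a step function of one index coordinate. A hidden layer of $4K$ ReLUs reproduces this function outside an event of probability $T^{-2}$. The substitution changes regret by at most $2$.

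## 6 Do Nonlinear Hypermodels Help?

**Theorem 3.** *Fix $0\le\rho<1/2$ and $K$.*

*(a) For each $T$, there is a set of four actions in $\mathbb R^2$ on which every tuned linear agent has $\mathrm{Regret}(T)\ge T^{\alpha_3-o(1)}$. On every set of at most $K$ actions, some tuned linear agent has $\mathrm{Regret}(T)\le T^{\alpha_3+o(1)}$.*

*(b) On $\mathcal X=\{0,1\}$, every untuned linear agent has $\mathrm{Regret}(T)\ge T^{\alpha_4-o(1)}$. On every set of at most $K$ actions, the agent with $\Lambda=I$, $\xi\sim N(0,\rho I)$ and $\tau=0$ has $\mathrm{Regret}(T)\le T^{\alpha_4+o(1)}$.*

*The upper bounds also hold at $\rho=1/2$. The $o(1)$ term in the lower bound of (b) may depend on the agent. The others depend only on $\rho$ and $K$.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

Since $\alpha_1<\alpha_3$ and $\alpha_2<\alpha_4$ for $\rho<1/2$, nonlinear hypermodels have a polynomial advantage. A Gaussian prior has essentially one scale, so it cannot push hard in a few periods without pushing hard in many. This is consistent with the representation theorem of Dwaracherla et al. (2020), which moves the nonlinearity into the base network. Here the base model is fixed, and performance is measured after training.

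## 7 Conclusion

In the setting of Section 2 with boundedly many actions, worst-case regret $T^{1/2+o(1)}$ requires perturbations with at least half the variance of the observation noise, and half is enough. No choice of prior or quadratic regularizer moves this threshold. Below it, the choice changes the regret by a power of $T$, and we have identified the best powers.

Our upper bounds hide factors such as $(\log T)^K$, and we do not know the optimal exponents when $K$ grows with $T$. The results also do not cover nonlinear base models or the noise left by unfinished stochastic gradient descent. Either may contribute to the empirical success of unperturbed training.

## Appendix A: Lower Bounds

Throughout the appendices, $T$ is large and $\ell=\log T$. An event is *negligible* if its probability decays faster than every power of $T$. In A.1–A.3, all estimates are uniform over agents.

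### A.1 Low regret forces a weak prior

Let $J$ be counterclockwise rotation by a right angle, and let $[p,q]=(Jp)^\top q$ be the determinant of $p,q\in\mathbb R^2$. For $i\in\{1,2\}$ and $s=\pm1$, define
$$v_i=(2I+J)e_i,\qquad x_{i,s}=e_i+s\varepsilon Jv_i .$$
Let $\mathcal X_\varepsilon$ consist of these four actions, and call $\{x_{i,+},x_{i,-}\}$ *pair $i$*. The vectors $v_1,v_2$ are orthogonal with length $\sqrt5$, and $v_i^\top x_{i,s}=2$.

We use actions of norm at most $2$ and parameters of norm at most $1/2$. Halving the actions and doubling the parameters restores the normalization of Section 2. Agents correspond under $(\xi,\Lambda)\mapsto(\xi/2,\Lambda/4)$.

Put $\sigma_t=|\xi_t|+\|\Lambda\|$ after the warm start, and $\sigma_t=\infty$ during it.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Suppose that $\varepsilon\le1/\ell$ and $\min(R^2/T,\varepsilon^2R)\ge\ell^2$, and that an agent has $\mathrm{Regret}(T)\le R/\ell$ on $\mathcal X_\varepsilon$. Then at most $R$ of the first $T$ periods belong to the warm start. With probability $1-o(1)$, at most $R/(2\varepsilon^2)$ periods have $\sigma_t>C_0\varepsilon R$.*

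**Proof of Lemma 1:** Consider the eight parameters
$$\theta=bv_i+s\varepsilon Jx_{i,s},\qquad i\in\{1,2\},\quad s=\pm1,\quad b\in\{1/10,1/5\}.$$
For each one, write $x^*=x_{i,s}$ and $x'=x_{i,-s}$. Since $x'=x^*-2s\varepsilon Jv_i$, we have $x'^\top Jx^*=-4s\varepsilon$. So $x^*$ earns $2b$, and $x'$ earns $2b-4\varepsilon^2$. The other pair earns at most $b+O(\varepsilon)$, so its regret is at least $1/20$ per play. At least half of the warm start lies in one pair, which proves the first claim.

Run the agent at all eight parameters with the same sequence $(\xi_t)$. By Markov's inequality and a union bound on Gaussian tails, the following hold in every run with probability $1-o(1)$:

- The other pair is played at most $R$ times.
- The action $x'$ is played at most $R/(32\varepsilon^2)$ times.
- In each period, for each action played $n$ times so far, the sum of its noise terms and the sum of its perturbations are at most $\ell\sqrt n$ in absolute value.

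Work on this event. Discard the periods $t\le R/\varepsilon$ and those in which some run plays a suboptimal action. This discards the warm start, and at most $R/\varepsilon+8R+R/(4\varepsilon^2)\le R/(2\varepsilon^2)$ periods in all. Fix a remaining period $t$ and drop time subscripts. We show that $\sigma=O(\varepsilon R)$.

*Step 1: one inequality from each run.* Let $V=H+\Lambda$ and $G=\sum_{r<t}X_rw_r$. By (1),
$$V(\tilde\theta-bv_i)=\xi-b\Lambda v_i+y,\qquad y=s\varepsilon HJx^*+G+\zeta .$$
If $x'$ has been played $n'$ times, then $s\varepsilon HJx^*=-4\varepsilon^2n'x'+O(\varepsilon R)$, and $\varepsilon^2n'\le R$. In $G+\zeta$, the coefficients of $x^*$ and $x'$ are $O(\ell\sqrt T)=O(R)$. The other two coefficients are $O(\ell\sqrt R)=O(\varepsilon R)$. Both $x^*$ and $x'$ equal $e_i+O(\varepsilon)$, and $R<\varepsilon t$. Therefore
$$y=ae_i+O(\varepsilon R)\ \text{ for a scalar } a=O(R),\qquad Hv_i=2te_i+O(\varepsilon t).\tag{3}$$

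The run plays $x^*$ rather than $x'$, so $s(Jv_i)^\top(\tilde\theta-bv_i)\ge0$. Since $V^{-1}=JVJ^\top/\det V$, this says
$$s\,[\,Hv_i+\Lambda v_i,\ \xi-b\Lambda v_i+y\,]\ge0 .$$
Put $E=\varepsilon t(\sigma+R)$. By (3), $[Hv_i+\Lambda v_i,y]=O(\varepsilon tR+\sigma R)=O(E)$. Expanding the remaining terms gives
$$s\Big([\,2te_i+\Lambda v_i,\ \xi\,]-2tb\,[e_i,\Lambda v_i]\Big)\ge-O(E).$$

*Step 2: combining the runs.* The expression in parentheses involves neither $s$ nor the data of the run. Using both signs shows that it is $O(E)$. Using both values of $b$ then gives
$$[e_i,\Lambda v_i]=O(E/t),\qquad[\,2te_i+\Lambda v_i,\ \xi\,]=O(E),\qquad i=1,2.\tag{4}$$
Because $\Lambda$ is symmetric,
$$\sum_i[e_i,\Lambda v_i]=2\operatorname{tr}(J^\top\Lambda)+\operatorname{tr}(J^\top\Lambda J)=\operatorname{tr}\Lambda .$$
Hence $\|\Lambda\|=O(E/t)$.

Next, $e_i=(2I-J)v_i/5$. So $2te_i+\Lambda v_i=Av_i$, where $A=\Lambda+\frac{2t}5(2I-J)$. Since $[Av_i,\xi]=v_i^\top A^\top J^\top\xi$, the second part of (4) gives $|A^\top J^\top\xi|=O(E)$. For every $p$, we have $p^\top Ap\ge\frac{4t}5|p|^2$, and thus $|A^\top p|\ge\frac{4t}5|p|$. Hence $|\xi|=O(E/t)$.

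Altogether $\sigma=O(\varepsilon\sigma+\varepsilon R)$. As $\varepsilon\le1/\ell$, this gives $\sigma=O(\varepsilon R)$. **q.e.d.**

### A.2 A weak prior abandons the best action

Fix $\eta\in(0,1/2)$ and $c>0$. Let $m\to\infty$ be an integer with $m\le T^{1-c}$, and put
$$\kappa=\sqrt{2(1+\eta)\log(T/m)},\qquad\rho_\eta=\rho\,\frac{(1+\eta)^3}{1-\eta}.$$
Let $W$ be a standard Gaussian random walk, $C$ a positive constant, and $n_0\in\{0,\lceil\eta m\rceil\}$. Then
$$\mathbb P\Big(W(n)-W(n_0)\le-\big((1+\eta)\sqrt\rho\,\kappa+C\big)\sqrt m\ \text{ for all }n\in[m,(1+\eta)m]\Big)\ge T^{-o(1)}\Big(\frac mT\Big)^{\rho_\eta}.\tag{5}$$
To see this, require the inequality at $n=m$ with $C+2$ in place of $C$. The Gaussian tail estimate gives the stated probability. Independently, by Kolmogorov's inequality, the walk moves by at most $2\sqrt m$ during the window with probability at least $3/4$.

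**Lemma 2.** *Suppose that $\varepsilon\le1/\ell$, $\sqrt T\le m\le T^{1-c}$ and $\varepsilon^2T\le m/\ell^2$. Suppose also that, with probability $1-o(1)$, at most $m/\ell$ periods have $\sigma_t>\sqrt m$. Then, on $\mathcal X_\varepsilon$,*
$$\mathrm{Regret}(T)\ge T^{-o(1)}\,\frac T{\sqrt m}\Big(\frac mT\Big)^\rho.\tag{6}$$

**Proof of Lemma 2:** Constants in this proof may depend on $\eta$. We first run the agent at $\theta=0$ and write $\mathbb P_0$ for the resulting law. Let the $n$th play of pair $k$ receive the $n$th increment of a Gaussian random walk $W_k$, with $W_1$ and $W_2$ independent.

*Step 1: reduction to two arms.* In period $t$, let $n_k$ be the number of past plays of pair $k$. Let $\bar x_k$ be the average of the actions in those plays, or $e_k$ if there are none. Then
$$H_t=\sum_kn_k\bar x_k\bar x_k^\top+H',\qquad S_t=\sum_kW_k(n_k)\,\bar x_k+S',$$
where $H'\succeq0$ and $\|H'\|=O(\varepsilon^2T)$. We may generate the perturbation term as
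$$\zeta_t=\sum_k\sqrt{\rho n_k}\;g_{t,k}\,\bar x_k+(\rho H')^{1/2}g_t',$$
where the $g_{t,k}\in\mathbb R$ and $g'_t\in\mathbb R^2$ are independent standard Gaussians.

If $s_r$ denotes the sign of the action in period $r$ and $\bar s_k$ its average over pair $k$, then
$$S'=\sum_k\varepsilon Jv_k\Big(\sum s_rw_r-\bar s_k\sum w_r\Big),$$
with the inner sums over past plays of pair $k$. Each inner sum is a martingale transform with coefficients bounded by one. So there is an event $\Omega$, with negligible complement, on which the following hold throughout:
$$|S'|=O(\varepsilon\ell\sqrt T),\qquad|W_k(n)|\le\ell\sqrt n,\qquad|g_{t,k}|\le\ell,\qquad|g_t'|\le\ell .$$

On $\Omega$, consider a period with $\sigma_t\le\sqrt m$ and $n_1,n_2\ge\eta m$. Put $u_k=\bar x_k^\top\tilde\theta_t$. Expand the equation $(H_t+\Lambda)\tilde\theta_t=S_t+\xi_t+\zeta_t$ in the basis $\bar x_k=e_k+O(\varepsilon)$. Since $\varepsilon\ell\sqrt T\le\sqrt m\le m/\ell^2$,
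$$n_ku_k=W_k(n_k)+\sqrt{\rho n_k}\,g_{t,k}+O(\sqrt m)+O(m|u|/\ell^2).$$
It follows that $|u|=O(\ell/\sqrt m)$. Substituting this back and using $\varepsilon\ell\le1$, we obtain, for both signs $s$,
$$x_{k,s}^\top\tilde\theta_t=\frac{W_k(n_k)}{n_k}+\sqrt{\frac\rho{n_k}}\;g_{t,k}+O(1/\sqrt m).\tag{7}$$

*Step 2: exceptional periods.* Let $\bar g_t=\max_k|g_{t,k}|$. Call period $t$ *exceptional* if any of the following holds:

- $\sigma_t>\sqrt m$;
- $\bar g_t>\kappa$;
- $t\le3m\ell^2$ and $\bar g_t>\sqrt\eta\,\kappa/2$.

The expected number of periods of the last two kinds is at most
$$4T(m/T)^{1+\eta}+12m\ell^2(m/T)^{\eta/4}=o(m).$$
So fewer than $\eta m/2$ periods are exceptional, with probability $1-o(1)$.

Suppose that period $t$ is not exceptional, that $n_j\in[m,2m]$, and that $n_{3-j}\ge\eta m$. Then
$$\sum_k\sqrt{\rho/n_k}\;|g_{t,k}|\le(\sqrt\rho\,\kappa+1)/\sqrt m.\tag{8}$$
For $t\le3m\ell^2$, this follows from $\bar g_t\le\sqrt\eta\,\kappa/2$. For later $t$, it follows from $n_{3-j}\ge m\ell^2$ and $\bar g_t\le\kappa\le\ell$.

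*Step 3: one pair is abandoned.* Put $n_0=\lceil\eta m\rceil$. Let $F_j$ be the event that:

1. fewer than $\eta m/2$ periods are exceptional;
2. pair $j$ either never reaches $n_0$ plays or does so after the other pair;
3. $W_j(n_0)\le C_1\sqrt m$, and $W_{3-j}(n)\ge-C_1n/\sqrt m$ for all $n\ge n_0$.

By Brownian scaling and the strong law, we can fix $C_1$ so that condition 3 holds for both $j$ with probability at least $3/4$. Condition 2 always holds for at least one $j$. Hence $\mathbb P_0(F_j)\ge1/3$ for some $j$, which we now fix.

The event $F_j$ does not involve the increments of $W_j$ after step $n_0$. It is therefore independent of the event in (5) for $W_j$. Suppose that both occur, together with $\Omega$, and take $C>C_1$ in (5). Whenever $n_j\in[m,(1+\eta)m]$, we have $n_{3-j}\ge n_0$ and
$$\frac{W_j(n_j)}{n_j}\le-\frac{\sqrt\rho\,\kappa+(C-C_1)/2}{\sqrt m},\qquad\frac{W_{3-j}(n_{3-j})}{n_{3-j}}\ge-\frac{C_1}{\sqrt m}.$$
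For large enough $C$, (7) and (8) show that pair $j$ is then played only in exceptional periods. There are too few of these to carry $n_j$ out of the window. So the event $\mathcal E$ that pair $j$ is played at most $2m$ times satisfies
$$\mathbb P_0(\mathcal E)\ge T^{-o(1)}(m/T)^{\rho_\eta}.$$

*Step 4: making that pair the best.* Let $\mathbb P_1$ be the law at $\theta=e_j/\sqrt m$, and put $\delta_t=X_t^\top e_j/\sqrt m$. On $\mathcal E$,
$$\sum_t\delta_t^2\le2+O(\varepsilon)+O(\varepsilon^2T/m)\le3 .$$
The likelihood ratio is $d\mathbb P_1/d\mathbb P_0=\exp(\sum\delta_tY_t-\frac12\sum\delta_t^2)$. The exponential martingale inequality gives
$$\mathbb P_0\Big(\mathcal E,\ \sum_t\delta_tY_t\le-y\Big)\le e^{-y^2/6}.$$
For $y=\ell^{2/3}$, this event is negligible and $e^{-y}=T^{-o(1)}$. Hence $\mathbb P_1(\mathcal E)\ge T^{-o(1)}(m/T)^{\rho_\eta}$.

Under $\mathbb P_1$, each play of the other pair costs at least $1/(2\sqrt m)$, and on $\mathcal E$ there are at least $T-2m$ such plays. Since $\eta$ can be arbitrarily small, (6) follows. **q.e.d.**

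### A.3 Tuned agents

**Proof of Theorem 1(a):** Take
$$R=T^{\alpha_1},\qquad\varepsilon=R^{-1/4},\qquad m=\lceil\ell R^{3/2}\rceil .$$
Since $1/2<\alpha_1\le4/7$, the numerical conditions of both lemmas hold.

If $\mathrm{Regret}(T)>R/\ell$, we are done. Otherwise Lemma 1 supplies the remaining hypothesis of Lemma 2, because $R/(2\varepsilon^2)\le m/\ell$ and $C_0\varepsilon R\le\sqrt m$. As $\sqrt m=h_1T^{o(1)}$, (6) and (2) give the result. **q.e.d.**

**Proof of the lower bound in Theorem 3(a):** Take
$$R=T^{\alpha_3},\qquad\varepsilon=\sqrt{R/T},\qquad m=\lceil(\ell\varepsilon R)^2\rceil .$$
Since $1/2<\alpha_3\le3/5$, the numerical conditions hold again. We may assume that $\mathrm{Regret}(T)\le R/\ell$.

By Lemma 1, with probability $1-o(1)$, at least $T/2$ periods have $\sigma_t\le r$, where $r=C_0\varepsilon R$. Hence $\|\Lambda\|\le r$ and $\mathbb P(|\xi|\le r)\ge1/4$.

Each coordinate of $\xi$ is Gaussian and lies in $[-r,r]$ with probability at least $1/4$. The bound on its density shows that its standard deviation is at most $4r$. Its mean is then at most $5r$ in absolute value, since $\mathbb P(N(0,1)>1)<1/4$. With probability $1-o(1)$, therefore, $\sigma_t=O(r\sqrt\ell)\le\sqrt m$ in every period after the warm start.

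The warm start occupies at most $R\le m/\ell$ periods, so Lemma 2 applies. As $\sqrt m=h_3T^{o(1)}$, (6) and (2) give the result. **q.e.d.**

### A.4 Untuned agents

Let $\mathcal X=\{0,1\}$ and fix an agent. Suppose that the warm start is over and action $1$ has been played $n$ times. The agent plays action $1$ if $S_t+\xi_t+\sqrt{\rho n}\,g_t$ is positive and action $0$ if it is negative, where the $g_t$ are i.i.d. $N(0,1)$.

We claim that (6) holds whenever
$$m\to\infty,\qquad m\le T^{1-c},\qquad T\,\mathbb P(\xi>\sqrt m)=o(m).\tag{9}$$
Take $\theta=1/\sqrt m$. With probability $1-o(1)$, fewer than $\eta m/2$ periods belong to the warm start or have $\xi_t>\sqrt m$ or $g_t>\kappa$. Independently, let the noise of action $1$ satisfy the event in (5) with $n_0=0$ and $C=4$.

For $n\in[m,(1+\eta)m]$, we then have $S_t\le-((1+\eta)\sqrt\rho\,\kappa+2)\sqrt m$. So within this window, action $1$ is played only in the periods just listed. It is played at most $2m$ times in all, and the regret is at least $(T-2m)/\sqrt m$. Letting $\eta\to0$ proves the claim.

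**Proof of the lower bound in Theorem 3(b):** For Gaussian $\xi$, (9) holds with $m=\lceil\ell^2\rceil$. Then (6) reads $\mathrm{Regret}(T)\ge T^{1-\rho-o(1)}$. **q.e.d.**

**Proof of Theorem 1(b):** Suppose that $\mathrm{Regret}(U)\le U^a$ for all large $U$, where $0<a<\alpha_2$.

Take $\theta=-1$ and horizon $U$. With probability at least $3/4$, action $1$ is played at most $4U^a$ times. With probability $1-o(1)$, the first $4U^a$ partial sums of its noise exceed $-U^a$. So $\mathbb P(S_t\ge-5U^a)\ge1/2$ for each $t\le U$.

After the warm start, the agent plays action $1$ if $S_t\ge-5U^a$, $\xi_t>5U^a$ and $g_t\ge0$. These three events are independent, so
$$U^a\ge\tfrac14(U-\tau)\,\mathbb P(\xi>5U^a).$$

Now put $T=\lceil U^{1+a}\rceil$ and $m=\lceil\ell U^{2a}\rceil$. Then $T\,\mathbb P(\xi>\sqrt m)=O(U^{2a})=o(m)$, so (9) holds. Comparing (6) with $\mathrm{Regret}(T)\le T^a$ gives
$$a\ge1-\rho-(1-2\rho)\frac a{1+a}.$$
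This is equivalent to $a^2\ge(1-\rho)(1-a)$, which contradicts $a<\alpha_2$. **q.e.d.**

## Appendix B: Upper Bounds

Write $a\lesssim b$ for $a\le T^{o(1)}b$, where the $o(1)$ term depends only on $\rho$ and $K$. We use $\Lambda=I$ and work in the span of $\mathcal X$, so $d\le K$. Let $V_t=I+H_t$.

Each prior below includes an independent $N(0,\rho I)$ component, which we move into $\zeta_t$. From now on, $\zeta_t\sim N(0,\rho V_t)$ given the past, and $\xi_t$ denotes the rest of the prior.

Fix $\theta$ and an optimal action $x^*$. Let $\mathbb E_t$ denote expectation given the history before period $t$. Define
$$\|y\|_t^2=y^\top V_t^{-1}y,\qquad\hat\theta_t=V_t^{-1}S_t,\qquad B_t=\|V_t(\hat\theta_t-\theta)\|_t,\qquad\Phi_t=\mathbb E_t\|X_t\|_t^2 .$$
Thus $|x^\top(\hat\theta_t-\theta)|\le B_t\|x\|_t$. Put $B=\max_{t\le T}B_t$ and $\beta=2\sqrt\ell$.

### B.1 Two preliminary estimates

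The first estimate is
$$\mathbb P(B>\beta)\lesssim1/T,\qquad\mathbb E\big[e^{B^2/2}\,\mathbf 1\{B\le\beta\}\big]\lesssim1.\tag{10}$$
Let $W_x$ be the noise walk of action $x$, and put $Q_x=\max_{n\le T}W_x(n)^2/n$. If $x$ has been played $n_x$ times, then $V_t(\hat\theta_t-\theta)=\sum_xW_x(n_x)x-\theta$. Cauchy–Schwarz and $H_t\preceq V_t$ give $B\le1+(\sum_xQ_x)^{1/2}$.

Apply the Gaussian maximal inequality on geometric blocks of ratio $1+\delta$. This gives $\mathbb P(Q_x\ge q)\le C_\delta\,\ell\,e^{-q/(2+2\delta)}$ for every $\delta>0$. The $Q_x$ are independent, so for every $\eta\in(0,1/2)$,
$$\mathbb E\,e^{(1-\eta)B^2/2}\le C_{\eta,K}\,\ell^K .$$
Markov's inequality gives the first part of (10). The second follows because $e^{\eta\beta^2/2}=T^{2\eta}$ and $\eta$ is arbitrary.

For the second estimate, note that an action played $n$ times has $\|x\|_t^2\le1/(1+n)$. Hence
$$\sum_{t\le T}\|X_t\|_t^2\le\Gamma:=K(1+\ell),\qquad\mathbb P\Big(\sum_{t\le T}\Phi_t>2\Gamma+2\ell\Big)\le1/T.\tag{11}$$
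The probability bound holds because $e^{-y}\le1-y/2$ on $[0,1]$, which makes $\exp\sum_t(\Phi_t/2-\|X_t\|_t^2)$ a supermartingale.

### B.2 A bound for symmetric priors

Suppose that $\xi_t$ is a random vector multiplied by an independent uniform sign. Let $A_t$ be an event of probability $1-q\ge1/2$ that depends only on the draw of that vector. Put $f(\vartheta)=\max_{x\in\mathcal X}x^\top\vartheta$, and define
$$D_t=\big(f(\theta)-f(\hat\theta_t)\big)_+,\qquad M_t=\mathbb E_t\big[(\|\xi_t\|_t\mathbf 1_{A_t}+\|\zeta_t\|_t)\,\|X_t\|_t\big],\qquad\Xi^2=\sum_{\tau<t\le T}\mathbb E\big[\|\xi_t\|_t^2\mathbf 1_{A_t}\big].$$
Since $f(\tilde\theta_t)-f(\hat\theta_t)\le X_t^\top(\tilde\theta_t-\hat\theta_t)$, we have, for $t>\tau$,
$$\mathbb E_t\big[(f(\tilde\theta_t)-f(\hat\theta_t))_+\mathbf 1_{A_t}\big]\le M_t.\tag{12}$$

Call a period $t>\tau$ *pessimistic* if $B_t\le\beta$ and $D_t>16M_t$. In such a period $f(\hat\theta_t)<f(\theta)$, and so
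$$D_t\le\beta\|x^*\|_t,\qquad f(\hat\theta_t)-x^{*\top}\hat\theta_t\le\beta\|x^*\|_t.\tag{13}$$

**Lemma 3.** *Suppose that, for some $h\ge1$, every pessimistic period satisfies*
$$h^2D_t^2\lesssim1+T\Phi_t.\tag{14}$$
*Then the expected regret at $\theta$ is $\lesssim\tau+\sqrt T+qT+\Xi+(T/h)(h^2/T)^\rho$.*

**Proof of Lemma 3:** We may assume that $\Xi<\infty$. The regret in period $t>\tau$ equals
$$\big[f(\theta)-f(\hat\theta_t)\big]+\big[f(\hat\theta_t)-f(\tilde\theta_t)\big]+X_t^\top(\tilde\theta_t-\hat\theta_t)+X_t^\top(\hat\theta_t-\theta).$$
Given the past and $A_t$, the sample $\tilde\theta_t$ has mean $\hat\theta_t$. By convexity of $f$, the second bracket then has nonpositive mean. The conditional expected regret is therefore at most
$$\min\big(2,\ 2q+D_t+M_t+B_t\sqrt{\Phi_t}\big).$$

Let $\mathcal G$ be the event that $B\le\beta$ and $\sum_t\Phi_t\le2\Gamma+2\ell$. By (10) and (11), its complement contributes $\lesssim1$ to the regret. On $\mathcal G$, we have $\sum_tB_t\sqrt{\Phi_t}\lesssim\sqrt T$. Cauchy–Schwarz and (11) give $\mathbb E\sum_{t>\tau}M_t\lesssim\Xi+\sqrt T$. It remains to bound, on $\mathcal G$, the sum of $D_t$ over pessimistic periods.

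We claim that if $\rho>0$, every pessimistic period satisfies
$$D_t^2\lesssim e^{B_t^2/(2\rho)}\,\Phi_t.\tag{15}$$

Put $Z=(f(\hat\theta_t+V_t^{-1}\xi_t)-f(\hat\theta_t))_+$. Jensen's inequality over $\zeta_t$ and (12) give $\mathbb E_t[Z\mathbf 1_{A_t}]\le M_t<D_t/16$. So $A_t\cap\{Z>D_t/2\}$ has conditional probability at most $1/8$. By symmetry, $A_t\cap\{x^{*\top}V_t^{-1}\xi_t\ge0\}$ has conditional probability at least $1/4$. With conditional probability at least $1/8$, therefore,
$$Z\le D_t/2\qquad\text{and}\qquad x^{*\top}V_t^{-1}\xi_t\ge0 .$$

Write $\zeta_t=\sqrt\rho\,V_t^{1/2}g$, where $g$ is standard Gaussian and independent of $\xi_t$. By (13), $x^*\ne0$. Require the component of $g$ along $V_t^{-1/2}x^*$ to lie in $[B_t/\sqrt\rho,\,B_t/\sqrt\rho+1]$, and the rest of $g$ to have norm at most $\sqrt{2K}$. Since $B_t\le2\sqrt\ell$, this has probability $\gtrsim e^{-B_t^2/(2\rho)}$. It implies that
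$$x^{*\top}V_t^{-1}\zeta_t\ge B_t\|x^*\|_t\qquad\text{and}\qquad\|\zeta_t\|_t\lesssim1 .$$

When both events occur,
$$f(\theta)\le x^{*\top}\tilde\theta_t\le X_t^\top\tilde\theta_t\le f(\hat\theta_t)+D_t/2+\|\zeta_t\|_t\|X_t\|_t .$$
Hence $\|X_t\|_t\gtrsim D_t$ on their intersection, which proves (15).

Now write $D_t=(D_t^2)^\rho(D_t^2)^{1/2-\rho}$. Bound the first factor by (15) and the second by (14). When $\rho=0$, only (14) is needed. This gives
$$D_t\lesssim e^{B^2/2}\,T^{-\rho}h^{2\rho-1}(1+T\Phi_t)^{1/2}.$$
On $\mathcal G$, the last factor sums to $\lesssim T$. Taking expectations with (10) completes the proof. **q.e.d.**

### B.3 Betting on a single action

Define $F(y)=\min_{u\in\mathcal X}\mathbb P(\xi=su\text{ for some }s\ge y)$.

**Lemma 4.** *Let $t>\tau$, $u\in\mathcal X$ and $w=\|u\|_t>0$. If $yw^2\ge4(\beta w+f(\hat\theta_t)-u^\top\hat\theta_t)$, then $\Phi_t\ge F(y)w^2/8$. In particular, (14) holds if $F(8\beta h)\gtrsim h^2/T$.*

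**Proof of Lemma 4:** With conditional probability at least $F(y)/2$, we have $\|\zeta_t\|_t\le\beta$ and $\xi_t=su$ for some $s\ge y$. In that case,
$$u^\top\hat\theta_t+sw^2-\beta w\le u^\top\tilde\theta_t\le X_t^\top\tilde\theta_t\le f(\hat\theta_t)+(sw+\beta)\|X_t\|_t .$$
By the hypothesis, $\frac34sw^2\le\frac54sw\|X_t\|_t$. So $\|X_t\|_t\ge w/2$, which proves the first statement.

In a pessimistic period, take $u=x^*$ and use (13). If $w\le1/h$, then $hD_t\le\beta$. Otherwise $y=8\beta h$ satisfies the hypothesis, and $D_t^2\le\beta^2w^2\le8\beta^2\Phi_t/F(8\beta h)$. Both cases give (14). **q.e.d.**

### B.4 The four agents

For exponent $\alpha_i$, put $N=T^{\alpha_i}\ge\sqrt T$ and $h=h_i$. By Lemma 3 and (2), it suffices to verify (14) and the bound $\tau+qT+\Xi\lesssim N$. Unless specified otherwise, $A_t$ is the sure event and $q=0$.

**Proof of Theorem 2(a):** The warm start plays each action $\lceil N\rceil$ times, after which $\|x\|_t^2\le1/N$ for every action $x$. With probability $h^2/T$, let $\xi=\pm8\beta hu$, with $u$ uniform on $\mathcal X$. Otherwise let $\xi=0$.

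Then $F(8\beta h)\ge h^2/(2KT)$, so Lemma 4 gives (14). Also, since $h=N^{3/4}$,
$$\Xi^2\lesssim T\cdot\frac{h^2}T\cdot\frac{h^2}N=N^2 .$$
**q.e.d.**

**Proof of Theorem 2(b):** Let $a=(1-\alpha_2)/\alpha_2\in(0,1]$. Take $\tau=0$ and $\xi=\pm su$, where $u$ is uniform on $\mathcal X$, $s$ is independent of $u$, and $\mathbb P(s\ge y)=y^{-a}$ for $y\ge1$. This agent does not depend on $T$.

We have $F(y)\ge y^{-a}/(2K)$ for $y\ge1$, and $h^{-a}=h^2/T$. So Lemma 4 gives (14).

Let $A_t$ be the event that $s\le N$ in period $t$. Since $N^a=T/N$, we have $qT=N$ and $\mathbb E[s^2\mathbf 1\{s\le N\}]\le N^{2-a}=N^3/T$.

If $B_t\le\beta$, then $f(\hat\theta_t)-u^\top\hat\theta_t\le2+2\beta$ for every action $u$. If also $\|u\|_t^2\ge1/N$, then Lemma 4 applies with $y=20\beta N$. In all cases,
$$\|u\|_t^2\le\frac1N+\frac{8\Phi_t}{F(20\beta N)}+\mathbf 1\{B_t>\beta\}.$$
By (10) and (11), $\sum_t\mathbb E\|u\|_t^2\lesssim T/N+N^a=2T/N$. Hence $\Xi^2\lesssim(N^3/T)(T/N)=N^2$. **q.e.d.**

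**Proof of the upper bounds in Theorem 3:** For (a), play each action $\lceil N\rceil$ times in the warm start. Let $\xi=\beta h\sum_{x\in\mathcal X}z_xx$, with independent standard Gaussians $z_x$. Since $h^2=N^3/T$, we have $\Xi^2\lesssim Th^2/N=N^2$.

Suppose that $B_t\le\beta$ and $\|x^*\|_t>1/h$. Given the past, $x^{*\top}(\tilde\theta_t-\hat\theta_t)$ is a centered Gaussian with standard deviation at least $\beta h\|x^*\|_t^2\ge\beta\|x^*\|_t$. So $f(\tilde\theta_t)\ge f(\theta)$ with conditional probability above $1/16$. By (12), the period is not pessimistic. Every pessimistic period therefore has $\|x^*\|_t\le1/h$, and (13) gives (14).

For (b), the whole prior has been moved into $\zeta_t$, so $\xi=0$ and $\tau=\Xi=0$. Here $h=1$, and (13) gives $D_t\le\beta$, which implies (14). **q.e.d.**
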